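# Continuous Feedback in Soft-Constrained Linear Reach–Avoid Games: Exact Worst-Case Loss and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Soft-constrained Hamilton–Jacobi reachability certifies that a task can be completed against every disturbance while soft-constraint violations stay within a budget. The strategies behind this certificate may be discontinuous. This paper determines how much of the certificate survives under continuous feedback, for games with linear dynamics, convex constraints, and a fixed arrival time. With each family of integral budgets we associate a convex relaxation, its *slack closure*, and we prove three results. (i) A Lipschitz feedback always enforces the slack closure, up to an arbitrarily small tolerance. (ii) No stronger guarantee holds for all such games. For example, for every $q\in(0,1/2)$ there is a time-invariant game with six states in which a fraction $q$ of the horizon suffices as a violation-time budget, yet every safe continuous controller can be made to violate the soft constraint for at least a fraction $1-q$. The same holds for the Filippov solutions of discontinuous feedback laws. (iii) It is undecidable whether a given game suffers essentially this full loss or no loss at all, even for one fixed time-varying linear plant with semialgebraic convex constraints. Consequently, the feedback gain needed to meet a violation-time budget has no computable bound. A violation cost avoids these losses for all games and budgets if and only if it is convex.

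## I. Introduction

Hamilton–Jacobi (HJ) reachability is valued because one computation answers two questions: from which states a task can be completed despite bounded disturbances, and which controller completes it [1], [2].

Mballo, Lee, and Tomlin [3] extended the method to soft constraints, which may be violated for a total time of at most $Q$. They append the remaining budget to the state, regularize the indicator function that depletes it, and control their examples with the gradient of the resulting value function. They leave other violation metrics to future work. A sequel [4] admits graded violation costs and asks how such a cost should be chosen.

The sets computed in [3], [4] are defined by a game in which the control may depend on the past in an arbitrary way. A neural policy or a Lipschitz safety filter does not have this freedom. It is therefore natural to ask whether a certified budget can be met by a controller of this kind.

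Around nonconvex obstacles, continuous feedback can fail for topological reasons that are unrelated to budgets. To isolate the effect of the budget, we assume throughout that the dynamics are linear, the constraints are convex, and the arrival time is fixed. Hard constraints can then be enforced by Lipschitz feedback to any accuracy. We show that a violation-time budget changes this completely. The loss can be as large as convexity permits, and no algorithm can tell whether it occurs.

### A. Contributions

All statements concern the class of games just described.

1. For any family of integral budgets on finitely many soft constraints, we identify the strongest guarantee that continuous feedback can give in all games, up to arbitrarily small tolerances. It is the slack closure of the budgets (Theorems 1 and 2). With one soft constraint, the worst case occurs in time-invariant games with six states.
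2. Whenever the slack closure is strictly weaker than the budgets, it is undecidable whether Lipschitz feedback meets the budgets exactly or every safe continuous controller can be driven close to a prescribed worse outcome in the closure (Theorem 3 and Corollary 2). The plant is time-varying. Its dimension depends on the prescribed outcome and accuracy, but not on the instance.
3. For a single continuous violation cost we give a formula for the worst-case loss, which vanishes for all budgets exactly when the cost is convex. For Lipschitz costs the same limits, including undecidability, apply to smooth barrier certificates (Proposition 2 and Corollary 3).

### B. Related Work

**Violation time and slack variables.** Minimizing the time spent outside a set is the time-of-crisis problem of viability theory [5]. The trade-off between the duration and the size of violations is familiar in model predictive control [6]. Replacing an indicator by a convex function is standard for chance constraints [7]. The slack closure is a relaxation of this kind. Our contribution is to show that it is also the exact limit of continuous feedback, however the feedback is designed.

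**Continuous and discontinuous feedback.** Continuous strategies need not attain the value of a differential game [8], [9]. In stabilization, obstructions to continuous feedback extend to Filippov solutions [10], and robustness to measurement error is tied to smooth Lyapunov functions [11]. A continuous device that must make a binary decision can be held in an undecided state [12]. Theorem 2 uses this last idea repeatedly, and it determines the size of the resulting loss.

**Undecidability.** Classical undecidability results in control usually involve an unbounded horizon or exact arithmetic [13]. Ours has a finite horizon and a positive gap. It rests on the undecidability of the extension problem for continuous maps, due to Čadek et al. [14]. Franek and Krčál [15] used that theorem to study robust zeros of equations. The new steps here are the encoding in a linear game with convex data and the amplification to the largest possible gap.

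## II. Problem Formulation

### A. System Dynamics and Game Structure

Consider

$$
\dot x(s)=f(s,x,\boldsymbol a,\boldsymbol b):=A(s)x+B(s)\boldsymbol a(s)+D(s)\boldsymbol b(s)+f_0(s),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}
$$

on $[0,T]$, with continuous coefficients. The control $\boldsymbol a$ of Player A and the disturbance $\boldsymbol b$ of Player B take values in nonempty compact convex sets $\mathbb A$ and $\mathbb B$. Let $\mathcal A$ and $\mathcal B$ be the corresponding sets of measurable signals.

A map between these sets is *nonanticipative* if inputs that agree almost everywhere on $[0,s]$ have outputs that agree almost everywhere on $[0,s]$. Let $\Delta$ be the set of nonanticipative maps $\delta:\mathcal A\to\mathcal B$. Norms are Euclidean unless stated otherwise, and inequalities between vectors are componentwise.

### B. Constraints and Budgets

The target $\mathbb T$ and the hard constraint $\mathbb C_1$ are nonempty, compact, and convex. A trajectory is *$\gamma$-safe* if

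$$
\operatorname{dist}(x(s),\mathbb C_1)\le\gamma\ \text{ for all }s\in[0,T],\qquad \operatorname{dist}(x(T),\mathbb T)\le\gamma .
$$

It is *safe* if this holds with $\gamma=0$.

There are $m$ soft constraints $c_i(x)\le0$. Each $c_i$ is convex and Lipschitz, and is scaled so that $c_i\le1$ on $\mathbb C_1$. The *depth* $y(x)\in[0,1]^m$ is the vector $c(x)$ with each component clipped to $[0,1]$.

The *profile* $\mu_x$ of a trajectory is the law of $y(x(s))$ when $s$ is uniform on $[0,T]$. We compare probability measures on $[0,1]^m$ in the Wasserstein-1 distance $d_W$, which makes them a compact space.

**Definition 1.** A *violation cost* is a bounded, lower semicontinuous, nondecreasing function $\ell:[0,1]^m\to[0,\infty)$ with $\ell(0)=0$. For $q\ge0$, let

$$
\mathcal P_{\ell,q}:=\Big\{\mu:\int\ell\,d\mu\le q\Big\}.
$$

A *budget specification* $\mathcal P$ is any intersection of such sets.

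Every budget specification is nonempty, compact, and convex. It is also *downward closed*: if the law of $Y$ is in $\mathcal P$ and $0\le Y'\le Y$, then the law of $Y'$ is in $\mathcal P$.

**Definition 2.** The set $\widetilde{\mathcal{RA}}(\mathcal P)$ consists of all $x_0$ with the following property. For every $\delta\in\Delta$ there is $\boldsymbol a\in\mathcal A$ such that the trajectory generated by $(\boldsymbol a,\delta[\boldsymbol a])$ is safe and has its profile in $\mathcal P$.

For $m=1$, $\ell=\mathbf 1_{\{y>0\}}$, $q=Q/T$, and a target contained in the soft constraint, this is the set of [3, Def. 1] with the arrival time fixed at $T$.

### C. Controllers

**Definition 3.** A *regular controller* is either of the following.

1. A *continuous controller*: a nonanticipative map $\mathcal B\to\mathcal A$ whose closed-loop trajectory depends continuously on the disturbance, from $L^1$ to the uniform norm.
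2. A *feedback law*: a pair $\boldsymbol a=\kappa(s,x,z)$, $\dot z=\psi(s,x,z)$, $z(0)=0$. Here $z$ has any finite dimension, $\kappa$ is Borel with values in $\mathbb A$, and $\psi$ is Borel with at most linear growth. Its closed-loop trajectories are the $x$-components of all Filippov solutions, for all $\boldsymbol b\in\mathcal B$.

A feedback law is *Lipschitz* if $\kappa$ and $\psi$ are continuous, and Lipschitz in $(x,z)$ uniformly in $s$. A controller is *$\gamma$-safe* if all its closed-loop trajectories are.

The first class contains Lipschitz feedback laws and sampled-data controllers built from continuous maps, with arbitrary memory. The second contains every Borel selection of the gradient feedback of [3], together with its budget state. Filippov solutions are the standard model of a discontinuous law under vanishing measurement error [16]. Sample-and-hold controllers with discontinuous decisions are not covered by either class.

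## III. What Lipschitz Feedback Can Always Guarantee

Let $\Phi$ be the set of convex, nondecreasing, Lipschitz functions on $\mathbb R^m$. These are the penalties that one would place on slack variables.

**Definition 4.** Put $S(\phi):=\max_{\mu\in\mathcal P}\int\phi\,d\mu$. The *slack closure* of $\mathcal P$ is

$$
\widehat{\mathcal P}:=\Big\{\nu:\int\phi\,d\nu\le S(\phi)\ \text{ for all }\phi\in\Phi\Big\}. \tag{2}
$$

Thus $\widehat{\mathcal P}\supseteq\mathcal P$ retains exactly the convex penalty bounds that $\mathcal P$ implies. For a single budget it is explicit. Let $\check\ell$ be the convex envelope of $\ell$, that is, the supremum of its affine minorants on $[0,1]^m$.

**Proposition 1.** If $q>0$, the slack closure of $\mathcal P_{\ell,q}$ is $\{\nu:\int\check\ell\,d\nu\le q\}$.

*Proof:* See Appendix A.

For a violation-time budget, $\check\ell(y)=y$. The closure therefore does not distinguish depth $1$ for a fraction $q$ of the time from depth $q$ at all times.

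**Theorem 1.** Consider any game of Section II, any budget specification $\mathcal P$, and any $\gamma,\eta>0$. There is a Lipschitz feedback law such that, from every $x_0\in\widetilde{\mathcal{RA}}(\mathcal P)$, every closed-loop trajectory is $\gamma$-safe and satisfies $d_W(\mu_x,\widehat{\mathcal P})\le\eta$.

*Proof:* See Appendix B.

The proof combines standard tools: a convex value function and the inf-convolution feedback of [17]. In particular, hard constraints and convex costs lose nothing under Lipschitz feedback, beyond the tolerances. The next section contains the converse.

## IV. The Limits of Continuous Feedback

**Definition 5.** A game *forces $\nu$ within $\eta$ at tolerance $\gamma$* if every $\gamma$-safe regular controller has a closed-loop trajectory with $d_W(\mu_x,\nu)\le\eta$.

By Theorem 1, $\gamma$-safe regular controllers exist whenever $x_0\in\widetilde{\mathcal{RA}}(\mathcal P)$, so the condition is not vacuous.

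### A. The Slack Closure Cannot Be Improved

**Theorem 2.** Let $\mathcal P$ be a budget specification, $\nu\in\widehat{\mathcal P}$, and $\eta>0$. There are a time-invariant game with $4m+2$ states and a number $\gamma>0$ such that $x_0\in\widetilde{\mathcal{RA}}(\mathcal P)$ and the game forces $\nu$ within $\eta$ at tolerance $\gamma$.

*Proof:* See Appendices C and D.

The plant is a point mass with bounded jerk and a soft speed limit, together with a filtered disturbance and a clock. For a violation-time budget it works as follows.

In each stage, the disturbance announces whether the speed must be above or below a slowly adapting reference. The controller must then hold its speed for the rest of the stage. A switching controller answers with depth $1$ or $0$, and it needs depth $1$ in only about a fraction $q$ of the stages. The answer of a continuous controller crosses the reference as the announcement varies. The disturbance can therefore keep it near depth $q$ in almost every stage.

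**Corollary 1.** For a budget specification $\mathcal P$ and a nonempty closed set $\mathcal G$ of profiles, the following are equivalent.

1. $\widehat{\mathcal P}\subseteq\mathcal G$.
2. For every game with $x_0\in\widetilde{\mathcal{RA}}(\mathcal P)$ and all $\gamma,\eta>0$, some $\gamma$-safe Lipschitz feedback law keeps all profiles within $\eta$ of $\mathcal G$.
3. Statement 2 holds with regular controllers in place of Lipschitz feedback laws.

*Proof:* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If $\nu\in\widehat{\mathcal P}\setminus\mathcal G$, then Theorem 2 with $3\eta=d_W(\nu,\mathcal G)$ contradicts statement 3. ∎

### B. Whether the Loss Occurs Is Undecidable

Theorem 2 concerns the worst case. One might still hope to compute the loss of a given game, for instance from a modified HJ equation. This is impossible. We use the following result.

**Extension theorem** ([14, Thm. 1.1], with $k=2$). *For a fixed triangulation of the sphere $S^2$, no algorithm decides the following problem. Given a finite four-dimensional simplicial complex $X$, a subcomplex $X_0$, and a simplicial map $g:X_0\to S^2$, does $g$ extend to a continuous map $X\to S^2$?*

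**Theorem 3.** Fix a budget specification $\mathcal P$, a profile $\nu\in\widehat{\mathcal P}$, and $\eta>0$. There is an algorithm that converts each instance $(X,X_0,g)$ into a rational $\gamma>0$ and a game whose data are semialgebraic over $\mathbb Q$, with the following properties.

1. The time-varying dynamics, the input sets, $T$, $\mathbb C_1$, and $x_0$ are the same for all instances. Only $\mathbb T$ and $c$ vary.
2. For every instance, $x_0\in\widetilde{\mathcal{RA}}(\mathcal P)$.
3. If $g$ extends, there is a Lipschitz state feedback $\kappa(x)$ under which every trajectory is safe and has its profile in $\mathcal P$.
4. If $g$ does not extend, the game forces $\nu$ within $\eta$ at tolerance $\gamma$.

*Proof:* See Appendices C and E.

**Corollary 2.** Suppose also that $d_W(\nu,\mathcal P)\ge2\eta$. Then no algorithm decides, from the description of the game and $\gamma$, whether conclusion 3 or conclusion 4 holds. Moreover, no computable function of this description bounds the smallest Lipschitz constant of a feedback as in conclusion 3.

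*Proof:* See Appendix F.

### C. Smooth Certificates

Many verification methods look for a smooth function, such as a polynomial or a neural network with smooth activations, that satisfies the HJ inequality. These methods inherit both limits.

Let $\ell$ be a Lipschitz violation cost. A *smooth certificate* for budget $q'$ and tolerance $\gamma$ is a function $U\in C^1([0,T]\times\mathbb R^n\times\mathbb R)$ with $U(0,x_0,0)<0$ that has the following properties at every point where $U(s,x,z)\le0$:

- $\operatorname{dist}(x,\mathbb C_1)\le\gamma$;
- if $s=T$, then $\operatorname{dist}(x,\mathbb T)\le\gamma$ and $z\le q'T$;
- $\partial_sU+\min_{a\in\mathbb A}\max_{b\in\mathbb B}\nabla_xU\cdot f(s,x,a,b)+\ell(y(x))\,\partial_zU\le0$.

**Proposition 2.** Let $\ell$ be a Lipschitz violation cost.

1. A smooth certificate for $(q',\gamma)$ yields a $\gamma$-safe Lipschitz feedback law whose profiles all lie in $\mathcal P_{\ell,q'}$.
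2. Suppose that a Lipschitz state feedback $\kappa(x)$ makes every trajectory safe, with profile in $\mathcal P_{\ell,q}$. Then smooth certificates exist for all $q'>q$ and $\gamma>0$.

*Proof:* See Appendix G.

## V. Examples

### A. Choosing a Violation Cost

For a game and a cost $\ell$, define the *feedback budget* $q_{\rm fb}$ as the infimum of all $q'$ with the following property: for every $\gamma>0$, some $\gamma$-safe regular controller keeps all profiles in $\mathcal P_{\ell,q'}$. For $q>0$, put

$$
\Gamma_\ell(q):=\sup\Big\{\int\ell\,d\nu:\int\check\ell\,d\nu\le q\Big\}. \tag{3}
$$

**Corollary 3.** Let $\ell$ be a violation cost and $q>0$. Consider the games with $x_0\in\widetilde{\mathcal{RA}}(\mathcal P_{\ell,q})$.

1. The supremum of $q_{\rm fb}$ over these games is at least $\Gamma_\ell(q)$. It equals $\Gamma_\ell(q)$ if $\ell$ is continuous.
2. If $q<q'<\Gamma_\ell(q)$, no algorithm distinguishes $q_{\rm fb}\le q$ from $q_{\rm fb}\ge q'$ on games with semialgebraic data. If $\ell$ is also Lipschitz, no algorithm decides whether a smooth certificate exists for budget $q'$ and a given tolerance.
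3. The inequality $\Gamma_\ell(q)\le q$ holds for all $q>0$ if and only if $\ell$ is convex.

*Proof:* Let $q'<\Gamma_\ell(q)$. By Proposition 1, some $\nu$ in the slack closure has $\int\ell\,d\nu>q'$. By lower semicontinuity, there is $\eta>0$ such that all profiles within $2\eta$ of $\nu$ have cost above $q'$.

Theorem 2 now gives the lower bound in part 1, and Theorem 1 gives the upper bound for continuous $\ell$. Theorem 3 and Proposition 2 give part 2.

If $\ell$ is convex, then $\check\ell=\ell$. Otherwise $\check\ell(y)<q<\ell(y)$ for some $y$ and some $q>0$, and the point mass at $y$ shows that $\Gamma_\ell(q)>q$. ∎

A convex violation cost on the cube is automatically continuous. Hence the costs that never lose budget under continuous feedback are exactly the convex ones. This gives one criterion for the design question of [4].

Now let $m=1$ and $0<q\le1$. If $\ell$ is concave and $\ell(1)=1$, then $\check\ell(y)=y$, and Jensen's inequality gives $\Gamma_\ell(q)=\ell(q)$.

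| Violation cost $\ell(y)$ | Certified budget | Worst-case feedback budget |
|---|---|---|
| $y^p$, $p\ge1$ | $q$ | $q$ |
| $y^p$, $0<p<1$ | $q$ | $q^p$ |
| $\min\{1,y/\epsilon\}$, $0<\epsilon\le1$ (the regularization of [3]) | $q$ | $\min\{1,q/\epsilon\}$ |
| $\mathbf 1_{\{y>0\}}$ (violation time) | $q$ | $1$ |

### B. Violation-Time Budgets

The target in Theorem 2 can be reached only at time $T$, and it lies inside the soft constraint. These games are therefore instances of [3, Def. 1] as stated there, with free arrival time.

Take $Q=T/100$. There is a six-state game whose initial state belongs to the soft-constrained reach–avoid set for this budget. In that game, every regular controller has a closed-loop trajectory that is unsafe or that violates the soft constraint for more than $99\%$ of the horizon. This applies to the Filippov solutions of the gradient feedback of [3], for every value of its regularization parameter.

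## VI. Conclusion

For linear games with convex constraints and a fixed arrival time, the slack closure is exactly what continuous feedback can guarantee in general. Whether a particular game allows more is undecidable. A designer can avoid the loss by choosing a convex violation cost. Otherwise the implemented controller must be verified separately, and it may need to make discontinuous decisions and hold them, as the winning strategy in Appendix D does.

The lower bounds are worst-case statements, and they do not assert a loss in the aircraft examples of [3], [4]. The plant in Theorem 3 is time-varying and has a large dimension. We do not know the smallest dimension in which the question is undecidable.

## Appendix

Throughout, $R:=\sqrt m$ is the diameter of $[0,1]^m$. Other notation is local to each proof.

### A. Proof of Proposition 1

Since $\ell$ is nondecreasing, an affine minorant of $\ell$ remains a minorant when its negative slopes are replaced by zero. This replacement does not decrease it on the cube. Hence $\check\ell$ is the increasing limit of functions $\phi_k\in\Phi$ with $\phi_k\le\ell$ on the cube. Each has $S(\phi_k)\le q$. By monotone convergence, every $\nu$ in the slack closure satisfies $\int\check\ell\,d\nu\le q$.

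Conversely, fix $\phi\in\Phi$. The point mass at $0$ satisfies the budget strictly. Lagrange duality therefore gives $\lambda\ge0$ such that $\int(\phi-\lambda\ell)\,d\mu\le S(\phi)-\lambda q$ for every probability measure $\mu$.

Taking point masses gives $\phi\le\lambda\ell+S(\phi)-\lambda q$ on the cube. Since $\phi$ is convex and continuous, $\ell$ may be replaced by $\check\ell$. Integration shows that $\int\check\ell\,d\nu\le q$ implies $\int\phi\,d\nu\le S(\phi)$. ∎

### B. Proof of Theorem 1

*Step 1: Finitely many penalties.* The profiles at distance at least $\eta$ from $\widehat{\mathcal P}$ form a compact set, and each of them strictly violates an inequality in (2). So there are $\phi_1,\dots,\phi_L\in\Phi$ and $\gamma_0>0$ such that

$$
\int\phi_l\,d\nu\le S(\phi_l)+\gamma_0\ \text{ for all }l\quad\Longrightarrow\quad d_W(\nu,\widehat{\mathcal P})<\eta. \tag{4}
$$

Let $c^+$ be the componentwise positive part of $c$. Augment the state to $\xi=(x,z_0,\dots,z_L)$, with

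$$
\dot z_0=\operatorname{dist}(x,\mathbb C_1),\qquad \dot z_l=\phi_l(c^+(x))/T .
$$

These rates are convex and Lipschitz in $x$. Define

$$
G(\xi):=\max\Big\{\operatorname{dist}(x,\mathbb T),\ z_0,\ \max_{l\ge1}\big(z_l-S(\phi_l)\big)\Big\}.
$$

Let $V(t,\xi):=\sup_\delta\inf_{\boldsymbol a}G(\xi(T))$ be the value of the game started at $(t,\xi)$. For $x_0\in\widetilde{\mathcal{RA}}(\mathcal P)$ we have $V(0,x_0,0)\le0$.

*Step 2: The value is convex.* By Grönwall's inequality, $V$ is locally Lipschitz, and it is Lipschitz in $\xi$ with a uniform constant $L_V$. Let $H(t,\xi,p):=\min_a\max_b p\cdot\dot\xi$. Isaacs' condition holds because $a$ and $b$ enter separately.

We use two facts from [18]. First, $V$ is a viscosity solution of $\partial_tV+H=0$. Second, $V=\inf_\alpha\sup_{\boldsymbol b}G(\xi(T))$, where $\alpha$ ranges over the nonanticipative strategies of Player A. The boundedness assumptions of [18] are met by truncating the data outside a ball that contains all trajectories from a given bounded set.

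For fixed $\boldsymbol b$, the payoff $G(\xi(T))$ is jointly convex in $(\xi,\boldsymbol a)$. Convex combinations of nonanticipative strategies are nonanticipative. The second fact therefore shows that $V(t,\cdot)$ is convex.

*Step 3: Inf-convolution.* For $\sigma>0$, let

$$
V^\sigma(t,\xi):=\min_{\xi'}\Big\{V(t,\xi')+\frac{|\xi-\xi'|^2}{2\sigma}\Big\}.
$$

By convexity, the minimizer $\xi'$ is unique and continuous in $(t,\xi)$. The gradient $\nabla_\xi V^\sigma=(\xi-\xi')/\sigma$ is continuous, bounded by $L_V$, and $1/\sigma$-Lipschitz in $\xi$. Also, $V^\sigma$ is locally Lipschitz and $0\le V-V^\sigma\le\sigma L_V^2$.

At a point where $V^\sigma$ is differentiable, its derivative is a subgradient of $V$ at $(t,\xi')$. The viscosity inequality and the bound $|\xi-\xi'|\le\sigma L_V$ give

$$
\partial_tV^\sigma+H(t,\xi,\nabla_\xi V^\sigma)\le C\sigma\quad\text{almost everywhere},
$$

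with $C$ independent of $\sigma$. The second term is continuous, so the time-integrated inequality holds for every $\xi$. Hence, along any Lipschitz path and for almost every $s$,

$$
\frac{d}{ds}V^\sigma(s,\xi(s))\le\nabla_\xi V^\sigma\cdot\dot\xi-H(s,\xi,\nabla_\xi V^\sigma)+C\sigma. \tag{5}
$$

*Step 4: The feedback.* Let $\kappa(s,\xi)$ be the projection of $-B(s)^\top\nabla_xV^\sigma/\sigma$ onto $\mathbb A$. It is continuous, and Lipschitz in $\xi$. It minimizes $\nabla_xV^\sigma\cdot Ba+\sigma|a|^2/2$ over $\mathbb A$.

The right side of (5) is therefore $O(\sigma)$ for every disturbance. It follows that $G(\xi(T))\le C'\sigma$, uniformly in $\boldsymbol b$ and in $x_0\in\widetilde{\mathcal{RA}}(\mathcal P)\subseteq\mathbb C_1$.

The function $\operatorname{dist}(x(s),\mathbb C_1)$ is uniformly Lipschitz in $s$ and has integral $O(\sigma)$, so it is uniformly $O(\sqrt\sigma)$. Finally, $y\le c^+$ gives $\int\phi_l\,d\mu_x\le z_l(T)\le S(\phi_l)+C'\sigma$. For small $\sigma$, the trajectory is $\gamma$-safe and (4) applies. ∎

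### C. Two Lemmas

The first lemma shows that every profile in the slack closure arises, approximately, by averaging a profile in $\mathcal P$.

**Lemma 1.** Let $\nu\in\widehat{\mathcal P}$ and $\eta>0$. There is a table of rational points $u_{ji}\in[0,1]^m$, with rows $j=1,\dots,J$ and columns $i=1,\dots,I$, that has two properties.

1. The law of a uniformly chosen entry belongs to $\mathcal P$.
2. The law $\bar\nu$ of a uniformly chosen row mean $\bar u_j:=\frac1I\sum_iu_{ji}$ satisfies $d_W(\bar\nu,\nu)\le\eta/2$.

*Proof:* The set $\mathcal P$ is compact and convex, and $\Phi$ is convex. By the minimax theorem, a single $\mu\in\mathcal P$ satisfies $\int\phi\,d\nu\le\int\phi\,d\mu$ for all $\phi\in\Phi$. Strassen's theorem [19], in the form of [20, Sec. 7.A], then gives random vectors $Z\sim\nu$ and $Y\sim\mu$ with $Z\le\mathbb E[Y\mid Z]$.

Multiply each component $Y_i$ by $Z_i/\mathbb E[Y_i\mid Z]$, with $0/0:=0$. Now $\mathbb E[Y\mid Z]=Z$, and the law of $Y$ is still in $\mathcal P$.

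Round $Z$ and $Y$ down to the grid $\mathbb Z^m/N$, obtaining $Z'$ and $Y'$. The law of $Y'$ is in $\mathcal P$, and $|\mathbb E[Y'\mid Z']-Z|\le2R/N$.

The pair $(Z',Y')$ has finitely many atoms. Decrease their probabilities slightly to positive rational numbers. Put the removed mass on a new atom with $Y'=0$ and a new value of $Z'$. The law of $Y'$ stays in $\mathcal P$, and the law of $\mathbb E[Y'\mid Z']$ changes arbitrarily little.

Finally, pass to common denominators. Let the rows represent the values of $Z'$, with repetitions, and let each row list the conditional law of $Y'$. Taking $N$ large completes the proof. ∎

The second lemma reduces feedback laws to continuous controllers.

**Lemma 2.** Let $\mathcal D\subset\mathcal B$ be compact in $L^1$. Suppose that every continuous controller whose trajectories under $\mathcal D$ are all $2\gamma$-safe has a trajectory under $\mathcal D$ with $d_W(\mu_x,\nu)\le\eta$. Then the game forces $\nu$ within $\eta$ at tolerance $\gamma$.

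*Proof:* Only feedback laws need to be considered. Let $(\kappa,\psi)$ be $\gamma$-safe, and mollify it in $(x,z)$ with a kernel of radius $r$. The result takes control values in $\mathbb A$, is locally Lipschitz in $(x,z)$, and has linear growth. It therefore defines a continuous controller.

Take any sequence of its solutions with $r\to0$ and disturbances in $\mathcal D$. Along a subsequence, the disturbances converge in $L^1$, the solutions converge uniformly, and their derivatives converge weakly.

Fix any radius. For small $r$, the mollified values at time $s$ lie in the closed convex hull of the essential range of $(\kappa,\psi)(s,\cdot)$ on the ball of that radius around the limit state. By Mazur's lemma, the limit is a Filippov solution, and so it is $\gamma$-safe.

It follows that, for all small $r$, every mollified trajectory under $\mathcal D$ is $2\gamma$-safe. By hypothesis, one of them has $d_W(\mu_x,\nu)\le\eta$. A limit of such trajectories is the required Filippov solution. ∎

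### D. Proof of Theorem 2

Take the table of Lemma 1, and let $\bar u$ be the mean of all its entries. Choose the following constants, in this order:

- $\theta\in(0,1/2)$ with $14R\theta\le\eta/2$, and $M:=2R^2/\theta$;
- $\rho$, the reciprocal of a positive integer, with $JIR\rho\le\theta/4$;
- $\Lambda>0$ with $2Me^{-\Lambda}\le\theta$;
- an integer $K\ge1/(\rho\theta)$, and then $N:=JK$ and $T:=N+2+1/\rho$;
- $\zeta>0$ with $4RN\zeta+2M\Lambda\zeta\le\theta/2$.

Stage $k\in\{1,\dots,N\}$ is assigned the row $j(k):=\lceil k/K\rceil$. Put $r_k:=\bar u+\rho\sum_{l=1}^{k-1}\bar u_{j(l)}$.

*Step 1: The game.* The states $x_1,\dots,x_4\in\mathbb R^m$ start at zero and obey

$$
\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=a,\qquad\dot x_4=\Lambda(b-x_4),
$$

with $|a|\le16R/\zeta^2$ and $|b|\le1$. Note that $|x_4|\le1$ and $|\dot x_4|\le2\Lambda$. The soft constraint function is $c(x)=x_2$. The hard requirements are:

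- **(H1)** $x_2(s)\in[0,1]^m$ for all $s$;
- **(H2)** $x_3(s)=0$ on each *hold interval* $[k,k+1-\zeta]$, $k=0,\dots,N$;
- **(H3)** $|x_2(k)+\rho x_1(k)-r_k-Mx_4(k)|\le M+\theta$ for $k=1,\dots,N$.

We encode them in one time-invariant convex set. Each requirement has the form $h(x(s))\le0$ for $s\in E$, with $h$ convex and Lipschitz and $E$ closed. All trajectories stay in a fixed ball and have a common Lipschitz constant. For large $L$, the requirement is therefore equivalent to $h(x(s))\le L\operatorname{dist}(s,E)$ for all $s\in[0,T]$.

Let $\Omega$ be the compact set of pairs $(x,s)$, with $x$ in that ball, that satisfy all these inequalities. Its time slices are convex. Add scalar states $\dot x_5=1$ and $\dot x_6=2x_5$, starting at zero, and set

$$
\mathbb C_1:=\operatorname{conv}\{(x,s,s^2):(x,s)\in\Omega\},\qquad\mathbb T:=\mathbb C_1\cap\{x_5=T,\ x_2=0\}.
$$

Since $s^2$ is strictly convex, $(x,s,s^2)\in\mathbb C_1$ if and only if $(x,s)\in\Omega$. By compactness, there is $\gamma>0$ such that every $2\gamma$-safe trajectory satisfies (H1)–(H3) up to an error $\zeta$.

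For any trajectory, put $y_k:=x_2(k)$ and $p_k:=r_k-\rho\sum_{l=1}^{k-1}y_l$. Then

$$
p_1=\bar u,\qquad p_{k+1}=p_k-\rho\,(y_k-\bar u_{j(k)}). \tag{6}
$$

Suppose that (H1) and (H2) hold up to an error $\zeta$. Then $|x_2-y_l|\le\zeta$ on the $l$th hold interval, and $|x_2-y_l|\le3R$ on the rest of $[l,l+1]$. Since $y_0=0$, integration gives

$$
\big|\big(x_2(k)+\rho x_1(k)-r_k\big)-(y_k-p_k)\big|\le4RN\zeta. \tag{7}
$$

*Step 2: A switching strategy meets $\mathcal P$.* Player A maintains probability weights $w_{ji}$ on the table entries, initially uniform. At stage $k$ they satisfy $p_k=\sum w_{ji}u_{ji}$.

At time $k-\zeta$, Player A reads $d:=x_4(k-\zeta)$. Among the entries of weight at least $\rho$, it selects an entry $y_k$ that maximizes $\langle y_k,d\rangle$. Such entries exist because $JI\rho\le1$. This half-space rule is in the spirit of Blackwell approachability [21].

Player A then subtracts $\rho$ from the selected weight and adds $\rho/I$ to each weight in row $j(k)$. The weights remain a probability vector, and by (6) they represent $p_{k+1}$.

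During $[k-\zeta,k]$, Player A moves $x_2$ along the segments from $y_{k-1}$ to $0$ and from $0$ to $y_k$. Each move is from rest to rest and takes time $\zeta/2$, which the bound on $a$ permits. We set $y_{N+1}:=0$ and use $a=0$ outside these moves. Thus (H1) and (H2) hold, and $x_2(T)=0$.

The entries of weight below $\rho$ have total weight at most $JI\rho$. Hence

$$
\langle y_k-p_k,d\rangle=\sum w_{ji}\langle y_k-u_{ji},d\rangle\ge-JI\rho R\ge-\theta/4 .
$$

Since $R^2=M\theta/2$, it follows that

$$
|y_k-p_k-Md|^2\le R^2+M\theta/2+M^2\le(M+\theta/2)^2 .
$$

Together with (7) and $|x_4(k)-d|\le2\Lambda\zeta$, this proves (H3).

Each entry starts with weight $1/(JI)$ and receives a total of $K\rho/I$. It is therefore selected at most $(N+1/\rho)/(JI)\le T/(JI)$ times. Moreover, $0\le x_2\le y_k$ on the unit interval starting at $k-\zeta/2$, and $x_2=0$ outside these $N$ intervals.

Distribute the remaining time among the entries so that each has total time $T/(JI)$. This shows that the depth is dominated by a uniformly chosen entry. By downward closedness, the profile is in $\mathcal P$.

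Each move depends only on the past state. Against any $\delta\in\Delta$, the control can thus be constructed stage by stage. Hence $x_0\in\widetilde{\mathcal{RA}}(\mathcal P)$.

*Step 3: Continuous controllers are forced to the row means.* Let $\mathcal D$ consist of the disturbances that take a constant value $b_k$ on $[k-1,k)$ for $k=1,\dots,N$ and vanish afterward. Consider a continuous controller whose trajectories under $\mathcal D$ are all $2\gamma$-safe. We have $|x_4(k)-b_k|\le2e^{-\Lambda}$, so (H3) and (7) give

$$
|y_k-p_k-Mb_k|\le M+3\theta. \tag{8}
$$

Suppose that $b_1,\dots,b_{k-1}$ have been chosen. By nonanticipativity, $p_k$ is then fixed and $y_k$ is a continuous function of $b_k$ alone. On the unit ball, define

$$
F(b_k):=y_k-p_k+3\theta b_k .
$$

For $|b_k|=1$, inequality (8) gives $\langle y_k-p_k,b_k\rangle\ge-3\theta$, and so $\langle F(b_k),b_k\rangle\ge0$. By Brouwer's theorem, $F$ has a zero. Choosing such a zero in every stage, Player B obtains $|y_k-p_k|\le3\theta$ for all $k$.

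Within row $j$, equation (6) reads

$$
p_{k+1}-\bar u_j=(1-\rho)(p_k-\bar u_j)-\rho(y_k-p_k).
$$

At the first stage of the row, $|p_k-\bar u_j|\le R+\zeta+3\theta\le3R$. At its $l$th stage, therefore,

$$
|y_k-\bar u_j|\le3R(1-\rho)^{l-1}+6\theta .
$$

The average over the row is at most $3R/(\rho K)+6\theta\le9R\theta$.

Hence the depth differs from $\bar u_{j(k)}$ by at most $10R\theta$ on average over the hold intervals $k=1,\dots,N$. These intervals give equal time to all rows. They cover all but a fraction $(2+1/\rho)/T+\zeta\le4\theta$ of the horizon. Thus $d_W(\mu_x,\bar\nu)\le14R\theta$, and so $d_W(\mu_x,\nu)\le\eta$. Lemma 2 completes the proof. ∎

### E. Proof of Theorem 3

The game has several rounds. In each, Player B names a point of $X$, and Player A replies with a probability distribution on the sphere, coupled to its earlier replies. If $g$ extends, the joint distribution can be kept concentrated. Otherwise Player B can split it until it is spread out. The output then turns concentrated distributions into profiles in $\mathcal P$, and spread distributions into profiles near $\nu$.

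Take the table of Lemma 1, and fix the following data, none of which depends on the instance:

- a rational $\theta\in(0,1/2)$ with $5R\theta\le\eta/2$;
- integers $r>4/\theta^4$ and $L\ge3r/\theta$, and $\varepsilon:=\theta^4/(24r)$;
- a rational $\beta>0$ with $6\beta<\theta^4$ and $4\beta L\le1$;
- a finite set $V$ of rational points of the unit sphere $S^2$ such that every point of $S^2$ is at distance less than $\beta$ from $V$.

We view $V^k$ as a subset of $\mathbb R^{3k}$. A *cube* is a closed axis-parallel cube of side $1/2$. The horizon is $T=1$.

*Step 1: The output signals.* We use shifted grids, as in [22]. For $l\in\{0,\dots,L-1\}$ and $z\in\mathcal Z:=\{-3,\dots,2\}^{3r}$, define the cell

$$
C_{l,z}:=\tfrac12\Big(z+\tfrac lL\mathbf 1+\big[0,1-\tfrac1L\big)^{3r}\Big).
$$

Points in different cells with the same $l$ are more than $1/(2L)\ge2\beta$ apart in the maximum norm. Each coordinate of a point $v\in V^r$ falls in a gap between cells for exactly one $l$. So $v$ lies in no cell for at most $3r$ values of $l$.

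Divide $[\theta,1]$ into equal *slots*, one for each triple $(j,l,\omega)$, where $j$ is a row and $\omega:\mathcal Z\to\{1,\dots,I\}$ is any map. Let $\chi:[0,1]\to[0,1]$ be a $C^1$ piecewise polynomial with rational data. We require that it vanish on $[0,\theta]$ and near the ends of each slot, and that it equal $1$ on all but a fraction $\theta$ of each slot.

For $v\in V^r$, define $Y_v=0$ on $[0,\theta]$, and on the slot $(j,l,\omega)$ put

$$
Y_v(s):=\chi(s)\sum_{z\in\mathcal Z}\mathbf 1_{C_{l,z}}(v)\,u_{j,\omega(z)} .
$$

For a probability vector $\lambda$ on $V^r$, let $Y_\lambda:=\sum_v\lambda_vY_v$. These signals have two properties.

**(S1)** *If the support of $\lambda$ has diameter at most $2\beta$ in the maximum norm, then every depth signal bounded above by $Y_\lambda$ has its profile in $\mathcal P$.*

For each $l$, the support meets at most one cell $C_{l,z(l)}$. Choose $z(l)$ arbitrarily if it meets none. Then $Y_\lambda\le u_{j,\omega(z(l))}$ on the slot $(j,l,\omega)$. For a uniformly chosen slot, this entry is uniform on the table. Downward closedness gives (S1).

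**(S2)** *If every cube has $\lambda$-mass at most $3\theta^2$, then the profile of $Y_\lambda$ is within $\eta$ of $\nu$.*

Fix $j$ and $l$, and let $e_l$ be the mass outside the cells $C_{l,z}$. For uniform $\omega$, the sum $\sum_z\lambda(C_{l,z})u_{j,\omega(z)}$ has independent terms. Its mean is $(1-e_l)\bar u_j$, and its variance is at most

$$
R^2\sum_z\lambda(C_{l,z})^2\le3R^2\theta^2 .
$$

The average of $e_l$ over $l$ is at most $3r/L\le\theta$. The sum therefore differs from $\bar u_j$ by at most $3R\theta$ on average. The factor $\chi$ and the interval $[0,\theta]$ each add at most $R\theta$. So the profile is within $5R\theta$ of $\bar\nu$, which gives (S2).

*Step 2: Preparing the instance.* Realize the triangulated sphere as the boundary of a fixed rational convex polytope with the origin in its interior. Compose $g$ with radial projection, so that $g$ takes values in the unit sphere. On each simplex of $X_0$, the map $g$ is Lipschitz with respect to the $\ell^1$ distance of barycentric coordinates, with an absolute integer constant $C_0\ge1$.

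Embed $X$ in the unit ball of $\mathbb R^9$ by placing its vertices at rational points of the moment curve. The barycentric coordinates $t_i:X\to[0,1]$ are piecewise linear. An integer Lipschitz constant $L_X\ge1$ for them can be computed, for example by quantifier elimination. Extend them to $\mathbb R^9$ with the same constant.

Put $\sigma:=\beta/(20C_0)$ and $\varrho:=\sigma/L_X$. Let $X^\varrho$ be the closed $\varrho$-neighborhood of $X$. For $d\in X^\varrho$, let $\pi(d)$ be the point whose barycentric coordinates are proportional to $(t_i(d)-\sigma)^+$.

If $p\in X$ and $|d-p|\le\varrho$, then

$$
t_i(p)-2\sigma\le(t_i(d)-\sigma)^+\le t_i(p).
$$

At most five of the numbers $t_i(p)$ are nonzero. So $\pi(d)$ is well defined, lies in the smallest simplex containing $p$, and has coordinates within $20\sigma$ of those of $p$ in $\ell^1$. Thus $\pi:X^\varrho\to X$ is continuous, and

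$$
p\in X_0,\ |d-p|\le\varrho\quad\Longrightarrow\quad\pi(d)\in X_0,\quad|g(\pi(d))-g(p)|\le\beta. \tag{9}
$$

*Step 3: The game.* Let

$$
\mathbb B:=\{(d,e)\in\mathbb R^9\times\mathbb R:|d|^2\le e\le1\}.
$$

For $p\in X$, put $h_p(d,e):=e-2\langle p,d\rangle+|p|^2$. This function is affine in $(d,e)$. It is at least $|d-p|^2$ on $\mathbb B$, and it vanishes at $(p,|p|^2)$.

A control is a tuple $a=(a^1,\dots,a^r)$, where $a^k$ is a probability vector on $V^k$. Divide $[0,\theta]$ into $2r$ equal *windows*. Let $\chi_i$ be the triangular probability density on the $i$th window.

The states are $w_k=(d_k,e_k)\in\mathbb R^{10}$ and $\lambda^k\in\mathbb R^{V^k}$ for $k=1,\dots,r$, together with $Y\in\mathbb R^m$. They start at zero and obey

$$
\dot w_k=\chi_{2k-1}(s)\,b,\qquad\dot\lambda^k=\chi_{2k}(s)\,a^k,\qquad\dot Y=\sum_{v\in V^r}\dot Y_v(s)\,\lambda^r_v .
$$

In round $k$, Player B thus fixes $w_k\in\mathbb B$, and Player A then fixes a probability vector $\lambda^k$. The output is $Y=Y_{\lambda^r}$, with the final value of $\lambda^r$.

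Let $\mathbb C_1$ be defined by $w_k\in\mathbb B$, $\lambda^k\in[0,1]^{V^k}$, and $Y\in[0,1]^m$. It contains every trajectory. With $M:=2/\varrho^2$, set

$$
c(x):=Y-M\sum_{k=1}^r\min_{p\in X}h_p(w_k)\,\mathbf 1 .
$$

Its components are convex and Lipschitz, and $c\le Y$ on $\mathbb C_1$.

The target consists of the points of $\mathbb C_1$ that satisfy:

- **(T1)** for $k\ge2$, the marginal of $\lambda^k$ on the first $k-1$ factors is $\lambda^{k-1}$;
- **(T2)** $\big|\sum_{v\in V^k}\lambda^k_v\,v_k-g(p)\big|\le2\beta+Mh_p(w_k)$ for all $k$ and all $p\in X_0$.

Here $v_k\in V$ is the last factor of $v$. The target is compact and convex. For a probability vector $\lambda^k$, condition (T2) holds automatically when $|d_k-p|>\varrho$.

All data are semialgebraic over $\mathbb Q$ and computable from the instance. The conditions (T1) and (T2) have explicit Lipschitz constants. We can therefore compute a rational $\gamma>0$ such that every $2\gamma$-safe trajectory satisfies (T1) up to an $\ell^1$ error $\varepsilon$ and (T2) up to an error $\beta$. Property 1 holds by construction.

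*Step 4: Property 2.* In round $k$, Player A selects a point $v_k\in V$ and plays the point mass at $(v_1,\dots,v_k)$. If $d_k$ is within $\varrho$ of $X_0$, it takes $v_k$ within $\beta$ of $g(\pi(d_k))$. Otherwise $v_k$ is arbitrary.

Then (T1) holds, (T2) follows from (9), and the profile is in $\mathcal P$ by (S1). Each reply depends only on the past, so $x_0\in\widetilde{\mathcal{RA}}(\mathcal P)$.

*Step 5: Property 3.* Let $\bar g:X\to S^2$ be a continuous extension of $g$. For $v\in V$, let

$$
E_v:=\{d\in X^\varrho:|\bar g(\pi(d))-v|\ge\beta\}.
$$

These compact sets have no common point. Let $P(d)$ be the probability vector on $V$ that is proportional to $\min\{1,\operatorname{dist}(d,E_v)\}$. The normalizing sum is bounded away from zero, so $P$ is Lipschitz on $\mathbb R^9$. For $d\in X^\varrho$, the support of $P(d)$ lies within $\beta$ of $\bar g(\pi(d))$.

Use the Lipschitz state feedback

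$$
a^k=P(d_1)\otimes\cdots\otimes P(d_k),\qquad k=1,\dots,r .
$$

The states $d_1,\dots,d_k$ are constant during window $2k$, so $\lambda^k$ ends equal to this product. Hence (T1) holds, and (T2) follows from (9).

If all $d_k$ end in $X^\varrho$, then (S1) shows that the profile is in $\mathcal P$. Otherwise $M\min_ph_p(w_k)\ge2$ for some $k$ after time $\theta$, and the depth vanishes identically.

*Step 6: Property 4.* Suppose that $g$ does not extend. Then every continuous map $F:X\to\mathbb R^3$ with $|F-g|<1$ on $X_0$ has a zero. Indeed, if $F$ had no zero, the restriction of $F/|F|$ to $X_0$ would be homotopic to $g$. The homotopy extension property would then extend $g$ to $X$.

Let $\mathcal D$ consist of the disturbances that equal $(p_k,|p_k|^2)$ on window $2k-1$, with $p_k\in X$, and vanish elsewhere. Under these disturbances the depth equals $Y_{\lambda^r}$. Consider a continuous controller whose trajectories under $\mathcal D$ are all $2\gamma$-safe.

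For a probability vector $\lambda$ on $V^k$, let $\Pi(\lambda)$ be the probability that two independent samples are within $1/2$ of each other in the maximum norm. Let $\lambda^0$ be the unit mass on the one-point set $V^0$, so that $\Pi(\lambda^0)=1$.

**Claim.** *Fix $p_1,\dots,p_{k-1}$. If some cube $\Omega$ has $\lambda^{k-1}(\Omega)\ge2\theta^2$, then some $p_k\in X$ gives $\Pi(\lambda^k)\le\Pi(\lambda^{k-1})-\theta^4/4$.*

By nonanticipativity, $\lambda^{k-1}$ is fixed and $\lambda^k$ is a continuous function of $p=p_k$ alone. Let $\lambda'$ be the marginal of $\lambda^k$ on the first $k-1$ factors. Since $\|\lambda'-\lambda^{k-1}\|_1\le\varepsilon$, we have $\lambda'(\Omega)\ge\theta^2$. The map

$$
F(p):=\mathbb E_{\lambda^k}\big[v_k\mid(v_1,\dots,v_{k-1})\in\Omega\big]
$$

is therefore continuous on $X$.

For $p\in X_0$, condition (T2) gives $|\mathbb Ev_k-g(p)|\le3\beta$. Since $v_k$ and $g(p)$ are unit vectors,

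$$
\mathbb E|v_k-g(p)|^2=2\langle g(p)-\mathbb Ev_k,\,g(p)\rangle\le6\beta .
$$

Hence $|F(p)-g(p)|\le\sqrt{6\beta}/\theta^2<1$ on $X_0$, and $F$ has a zero. Choose $p_k$ to be such a zero.

Take two independent samples of $\lambda^k$, conditioned on their first $k-1$ factors lying in $\Omega$. Their last factors satisfy $\mathbb E\langle v_k,v_k'\rangle=|F(p_k)|^2=0$. The inner product is always at least $-1$, and it is at least $1/2$ when $\|v_k-v_k'\|_\infty\le1/2$. So the latter event has conditional probability at most $2/3$. It follows that

$$
\Pi(\lambda^k)\le\Pi(\lambda')-\frac{\lambda'(\Omega)^2}{3}\le\Pi(\lambda^{k-1})+2\varepsilon-\frac{\theta^4}{3}\le\Pi(\lambda^{k-1})-\frac{\theta^4}{4}.
$$

This proves the claim.

Player B applies the claim for as long as its hypothesis holds. Since $r\theta^4/4>1$, there is a round $k\le r$ in which every cube has $\lambda^{k-1}$-mass below $2\theta^2$. From that round on, Player B plays arbitrary points of $X$.

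By (T1), every cube then has $\lambda^r$-mass at most $2\theta^2+r\varepsilon\le3\theta^2$. By (S2), the profile is within $\eta$ of $\nu$. Lemma 2 completes the proof. ∎

### F. Proof of Corollary 2

Since $d_W(\nu,\mathcal P)\ge2\eta$, conclusions 3 and 4 exclude each other. The first statement follows from the extension theorem.

Suppose that a computable bound $L$ existed. For a state feedback $\kappa:\mathbb C_1\to\mathbb A$ and a disturbance $\boldsymbol b$, put

$$
e(\kappa,\boldsymbol b):=\max\{\operatorname{dist}(x(T),\mathbb T)-\gamma,\ \eta-d_W(\mu_x,\nu)\}.
$$

Let $e^*:=\inf_\kappa\sup_{\boldsymbol b}e(\kappa,\boldsymbol b)$, where $\kappa$ ranges over the $L$-Lipschitz feedbacks. If $g$ extends, then $e^*\le-\min\{\gamma,\eta\}$. If it does not, then $e^*\ge0$.

These two cases can be separated by a finite computation. Rational piecewise linear interpolants on a fine grid approximate all $L$-Lipschitz feedbacks uniformly. Piecewise constant disturbances with values in a fine net of $\mathbb B$ reproduce all trajectories up to a small error. Grönwall's inequality gives explicit bounds for both errors and for numerical integration.

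The fixed measure $\nu$ need not be computable. It suffices to replace it once by a finitely supported rational measure within $\eta/4$, and to test the two terms of $e$ against the thresholds $-\gamma/2$ and $-\eta/2$. This would decide the extension problem, which is a contradiction. ∎

### G. Proof of Proposition 2

**1)** Use the memory $\dot z=\ell(y(x))$. On a compact set that contains all trajectories, approximate $B^\top\nabla_xU$ within $\sigma$ by a Lipschitz map $p$. Let $\kappa$ be the projection of $-p/\sigma$ onto $\mathbb A$.

As in Step 4 of Appendix B, the derivative of $U$ along the closed loop is at most $O(\sigma)$ as long as $U\le0$. For small $\sigma$, the function $U$ therefore stays negative on $[0,T]$. The first two conditions in the definition of a certificate give the claim.

**2)** We use the mollification argument familiar from converse Lyapunov theorems [23]. Extend the coefficients of (1) as constants to negative times. For the closed loop started at $(t,x,z)$, with $\dot z=\ell(y(x))$, put

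$$
U_0(t,x,z):=\sup_{\boldsymbol b}\max\Big\{\max_{s\in[t,T]}\operatorname{dist}(x(s),\mathbb C_1),\ \operatorname{dist}(x(T),\mathbb T),\ z(T)-qT\Big\}.
$$

For $t\in[-1,T]$, this function is Lipschitz wherever $x$ is bounded. It is nonincreasing along closed-loop trajectories, and $U_0(0,x_0,0)=0$. At each point of differentiability, and for all $b\in\mathbb B$,

$$
\partial_tU_0+\nabla_xU_0\cdot f(t,x,\kappa(x),b)+\ell(y(x))\,\partial_zU_0\le0. \tag{10}
$$

Fix a small $\varepsilon>0$. Let $U_r$ be a mollification of $U_0$ of radius $r$ that averages only over earlier times. Then $U_r\ge\operatorname{dist}(x,\mathbb C_1)-r$ everywhere.

On the region $\operatorname{dist}(x,\mathbb C_1)\le1$, inequality (10) is linear and has uniformly continuous coefficients. For small $r$, we therefore have $|U_r-U_0|\le\varepsilon$ there, and $U_r$ satisfies (10) with right side $\varepsilon$.

Set $U:=U_r-\varepsilon(2+t)$. Then $U(0,x_0,0)<0$. For small $\varepsilon$ and $r$, the set $\{U\le0\}$ lies in the region above. On this set, $U$ satisfies (10) and $U_0\le\varepsilon(3+T)$. Hence $U$ is a smooth certificate as soon as $\varepsilon(3+T)\le\min\{\gamma,(q'-q)T\}$. ∎
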